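# A Syndrome Decoding Approach to Compute–Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the finite-field compute–forward theorem of Lim, Feng, Pastore, Nazer, and Gastpar for two-user memoryless multiple-access channels. A union bound shows that a receiver can compute linear combinations of i.i.d. inputs if it is told their syndromes. A counting argument then cuts the input sequences into codebooks on which the syndromes are constant. No covering lemma, Markov lemma, second-moment estimate, or output quantization is needed. The argument also gives the known simultaneous-decoding region for $K$ users, each at a rate below its input entropy. The two-user theorems for integer-linear combinations follow by reduction. They cover finitely supported integer inputs, and continuous inputs with finite differential entropy whose integer parts have finite entropy.

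**Index Terms:** Compute–forward, linear codes, multiple-access channel, simultaneous decoding, source–channel duality.

## I. Introduction

Körner and Marton [1] observed that terminals which share a linear code can convey a sum without conveying its summands. Nazer and Gastpar [2] developed this observation into the compute–forward strategy for Gaussian networks. On a general channel, one must reconcile linearity with non-uniform input distributions. Miyake [3] and Padakandla and Pradhan [4] did so by *multicoding*, in which the encoder searches a larger linear code for a typical word. On this basis, Lim, Feng, Pastore, Nazer, and Gastpar established a compute–forward rate region for two-user memoryless multiple-access channels (MACs) [5, Theorem 1].

Much of their proof deals with a side effect of multicoding. The selected codewords depend on the shared generator matrix, and therefore on each other and on the competing codewords. The analysis requires a covering lemma, a symmetry lemma for the selected indices, and a five-case packing lemma. It also requires a new Markov lemma, proved by a variance computation over index tuples of each rank. Later work retains this foundation. The $K$-user theorem in [6] invokes the covering and Markov lemmas of [5], the achievability part of [7] quotes the earlier results, and [8] passes from the finite-field region to continuous inputs.

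In this paper, we analyze the decoder first and choose the codebooks last:

1. The channel is driven by i.i.d. inputs, and the receiver is told their syndromes under one random matrix. The inputs are independent of the matrix, so one union bound suffices.
2. With the matrix fixed, the typical sequences of each type and syndrome are cut into blocks of the required codebook size. The remainders have negligible probability. An i.i.d. input is uniform given its block, so some choice of blocks is a good code.

Sections IV and V-A contain the entire proof of the finite-field theorem. The only limit theorem used there is the weak law of large numbers.

Both steps have antecedents. The first is linear Slepian–Wolf coding [9], [10] in the manner of [1], with errors classified by their linear dependencies as in [6]. The second rests on the classical correspondence between Slepian–Wolf bins and constant-composition channel codes [11], [12], and resembles Loeliger's choice of a lattice translate by averaging [13].

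The closest multi-user constructions are those of Yassaee, Aref, and Gohari [14] and of Muramatsu and Miyake [15], [16]. They also turn a source code into a channel code by fixing a bin index, under the same condition that the message rate plus the bin rate be less than the entropy. They treat message recovery, define the message by a second hash, prove that this hash is nearly uniform, and encode stochastically. Here those steps are replaced by a count of remainders, which gives exactly uniform messages and deterministic one-to-one encoders.

For continuous inputs, we sample the densities on a randomly shifted grid, an idea used for Gaussian shaping by Campello, Dadush, and Ling [17]. This avoids both the lemma of Makkuva and Wu [18] and the weak continuity assumption used in [5]. Apart from the removal of that assumption, the rate regions below are known, and the contribution is their proof.

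Logarithms are to base two. For $U\sim p$ on a finite set, $\mathcal T_\epsilon^{(n)}(U)$ is the set of sequences whose type $\pi$ satisfies $|\pi(u)-p(u)|\le\epsilon p(u)$ for all $u$. Under the i.i.d. law, this set has probability tending to one. Each of its members has probability at most $2^{-n(1-\epsilon)H(U)}$, because $\pi\ge(1-\epsilon)p$.

## II. Problem Statement

Consider a $K$-user memoryless MAC $P_{Y|X_1,\dots,X_K}$ whose alphabets are finite or the real line. Fix a field $\mathbb F$, independent $\mathbb F$-valued random variables $U_1,\dots,U_K$, and measurable symbol mappings $x_k(\cdot)$. Let $Y$ be the output for the inputs $X_k=x_k(U_k)$, and write $W_b=\sum_k b_kU_k$ for $b\in\mathbb F^K$.

A code with rates $R_k\ge0$ has codebooks $\mathcal C_k\subset\mathbb F^n$, each with $\lceil2^{nR_k}\rceil$ distinct words, one per message. The messages are independent and uniform. User $k$ transmits its codeword $u_k^n$ by applying $x_k(\cdot)$ to each symbol. The rates are *achievable* for a coefficient vector $a$ if, along some sequence of codes, the receiver recovers $\sum_k a_ku_k^n$ from $Y^n$ with average error probability tending to zero.

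For $\mathbb F=\mathbb F_q$, we say that the rates are achievable *with nested linear codes* if, for every $\epsilon>0$ and all large $n$, the codes can be chosen so that:

- $\mathcal C_k\subset\mathcal T_\epsilon^{(n)}(U_k)$;
- $\mathcal C_k$ lies in a coset of a linear code $\Lambda_k$ of rate at most $R_k+\log q-H(U_k)+\epsilon$;
- the codes $\Lambda_1,\dots,\Lambda_K$ are totally ordered by inclusion.

The excess rate $\log q-H(U_k)$ is the same as in [5].

## III. Main Results

### A. One Linear Combination of Two Codewords

Following [5], let $\mathcal R_{\mathsf{CF}}(a)$ be the set of rate pairs with $R_k<I_{\mathsf{CF},k}(a)$ for $k=1,2$. The quantities $I_{\mathsf{CF},k}$ are specified in each theorem. Let $\mathcal R_{\mathsf{LMAC},1}$ be the set of pairs that satisfy, for some coefficient vector $b\ne0$,

$$
\begin{aligned}
R_1&<\min\{I_{\mathsf{CF},1}(b),\ I(X_1,X_2;Y)-I_{\mathsf{CF},2}(b)\},\\
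R_2&<I(X_2;Y|X_1),\\
R_1+R_2&<I(X_1,X_2;Y).
\end{aligned}\tag{1}
$$

Define $\mathcal R_{\mathsf{LMAC},2}$ by exchanging the users, and let $\mathcal R_{\mathsf{LMAC}}$ be the union of the two regions.

**Theorem 1 (Finite Fields).** *Let $\mathbb F=\mathbb F_q$, with coefficient vectors in $\mathbb F_q^2$, and set*

$$I_{\mathsf{CF},k}(b)=H(U_k)-H(W_b|Y).\tag{2}$$

*Every pair in $\mathcal R_{\mathsf{CF}}(a)\cup\mathcal R_{\mathsf{LMAC}}$ is achievable for $a$ with nested linear codes. In $\mathcal R_{\mathsf{LMAC}}$, the same codes allow the receiver to recover both messages.*

**Theorem 2 (Integer Inputs).** *Let $\mathbb F=\mathbb R$, with coefficient vectors in $\mathbb Z^2$. Suppose that each $U_k$ takes finitely many values, all integers, and define $I_{\mathsf{CF},k}$ by (2). Every pair in $\mathcal R_{\mathsf{CF}}(a)\cup\mathcal R_{\mathsf{LMAC}}$ is achievable for $a$. In $\mathcal R_{\mathsf{LMAC}}$, the same codes allow the receiver to recover both messages.*

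**Theorem 3 (Continuous Inputs).** *Let $\mathbb F=\mathbb R$, with nonzero coefficient vectors in $\mathbb Z^2$. Suppose that each $U_k$ has a density and that $h(U_k)$ and $H(\lfloor U_k\rfloor)$ are finite. Then the conclusions of Theorem 2 hold with*

$$I_{\mathsf{CF},k}(b)=h(U_k)-h(W_b|Y)+\log\gcd(b).$$

In Theorem 3, conditional differential entropies may equal $-\infty$, and $b$ in (1) ranges over the vectors for which the difference is defined. These three statements contain Theorems 1, 2, 3, and 5 of [5].

### B. Several Linear Combinations of $K$ Codewords

Let $\mathbb F=\mathbb F_q$. For a subspace $\mathcal B\subseteq\mathbb F_q^K$, write $W_{\mathcal B}=(W_b)_{b\in\mathcal B}$. For $r\in(0,\infty)^K$ and $b\ne0$, put

$$r(b)=\min\{r_k:b_k\ne0\}.$$

**Definition 1.** The vector $r$ *resolves* $\mathcal B$ if, for every proper subspace $\mathcal N\subsetneq\mathcal B$, there are vectors $b^{(1)},\dots,b^{(d)}\in\mathcal B$, linearly independent modulo $\mathcal N$, such that

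$$\sum_{j=1}^d r(b^{(j)})>H(W_{\mathcal B}\,|\,Y,W_{\mathcal N}).\tag{3}$$

**Theorem 4 ($K$ Users).** *Let $\mathbb F=\mathbb F_q$, and suppose that $r_k=H(U_k)-R_k>0$ for all $k$. If $r$ resolves $\mathcal B$, then the rates are achievable with nested linear codes, simultaneously for all $b\in\mathcal B$. One sequence of codes serves any finite collection of receivers, provided that $r$ resolves each receiver's subspace with respect to that receiver's output.*

Both corollaries retain the assumption $r_k=H(U_k)-R_k>0$ for all $k$.

**Corollary 1 (The Region of [5, Theorem 4]).** *Let $a,a'\in\mathbb F_q^K$ be linearly independent. The rates are achievable simultaneously for $a$ and $a'$ if, for some nonzero $b$ in their span,*

$$
\begin{aligned}
r(a)&>\max\{H(W_b|Y),\ H(W_a,W_{a'}|Y,W_b)\},\\
r(a')&>H(W_{a'}|Y,W_a),\\
r(a)+r(a')&>H(W_a,W_{a'}|Y),
\end{aligned}
$$

*or if these inequalities hold with $a$ and $a'$ exchanged.*

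**Corollary 2 (The Region of [6, Theorem 1]).** *Let $\mathsf B$ be a matrix whose rows form a basis of $\mathcal B$. Suppose that for each $\mathcal N\subsetneq\mathcal B$, some $d$ rows of $\mathsf B$ form a basis of $\mathcal B/\mathcal N$ and have the following property: whenever $T$ indexes $d$ linearly independent columns of the submatrix formed by these rows,*

$$\sum_{k\in T}r_k>H(W_{\mathcal B}|Y,W_{\mathcal N}).$$

*Then the rates are achievable simultaneously for all $b\in\mathcal B$.*

**Remark 1.** In Corollary 1, the inequalities already force $r_k>0$ unless user $k$ appears in neither combination. For such a user we assume $R_k<H(U_k)$, whereas [5] states no constraint. Some constraint is necessary if that user's codewords are to be distinct.

**Remark 2.** Like the theorems of [5], these results assert the existence of codes. We do not analyze the particular multicoding ensemble used there, and our messages are assigned to codewords by an arbitrary enumeration.

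## IV. Compute–Forward with Syndromes

Throughout this section, $\mathbb F=\mathbb F_q$, and $(U_1^n,\dots,U_K^n,Y^n)$ consists of $n$ independent copies of $(U_1,\dots,U_K,Y)$.

### A. Decoding from Syndromes

Fix syndrome rates $\gamma_k>0$ and put $\ell_k=\lceil n\gamma_k/\log q\rceil$. Let $\Phi$ be a uniformly random $(\max_k\ell_k)\times n$ matrix over $\mathbb F_q$, independent of the inputs and the output. Write $\Phi_\ell$ for its first $\ell$ rows. The *syndrome* of user $k$ is $\Phi_{\ell_k}U_k^n$.

**Lemma 1 (Decoding Lemma).** *If $\gamma$ resolves $\mathcal B$, then $W_{\mathcal B}^n$ can be recovered from $\Phi$, $Y^n$, and the $K$ syndromes with error probability tending to zero.*

*Proof.* Put $H_{\mathcal N}=H(W_{\mathcal B}|Y,W_{\mathcal N})$. There are finitely many subspaces, so for some $\eta>0$ the inequalities (3) for $\gamma$ all hold with slack $2\eta$.

**Decoding.** A *candidate* is a family $w=(w_b)_{b\in\mathcal B}$ of vectors in $\mathbb F_q^n$ that depends linearly on $b$. Call it *plausible* if, for every $\mathcal N\subsetneq\mathcal B$,

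$$\prod_{i=1}^n p_{W_{\mathcal B}|Y,W_{\mathcal N}}(w_{\mathcal B,i}\,|\,Y_i,w_{\mathcal N,i})\ \ge\ 2^{-n(H_{\mathcal N}+\eta)}.\tag{4}$$

Here we fix versions of the conditional pmfs. They exist for finite and real-valued $Y$ alike, since $W_{\mathcal B}$ takes finitely many values.

For $b\ne0$, let $\ell(b)=\min\{\ell_k:b_k\ne0\}$. The syndromes determine

$$\Phi_{\ell(b)}W_b^n=\sum_{k:\,b_k\ne0}b_k\,\Phi_{\ell(b)}U_k^n.$$

Call $w$ *consistent* if $\Phi_{\ell(b)}w_b=\Phi_{\ell(b)}W_b^n$ for all nonzero $b\in\mathcal B$. The decoder outputs the candidate that is both plausible and consistent, if there is exactly one.

**Analysis of the probability of error.** The true candidate is consistent. By the weak law of large numbers, it is plausible with probability tending to one.

Now condition on the inputs and the output. This fixes the set of plausible candidates and leaves $\Phi$ uniform. Classify each wrong candidate $w$ by the proper subspace

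$$\mathcal N=\{b\in\mathcal B:w_b=W_b^n\}.$$

All candidates in one class share the same $w_{\mathcal N}$, so their values of the left side of (4) sum to at most one. Hence the class contains at most $2^{n(H_{\mathcal N}+\eta)}$ plausible candidates.

Take $w$ in this class, and let $b^{(1)},\dots,b^{(d)}$ be the vectors in (3). The linear map $b\mapsto w_b-W_b^n$ has kernel $\mathcal N$, so it sends them to linearly independent vectors in $\mathbb F_q^n$. The images of these vectors under $\Phi$ are independent and uniform. Thus $w$ is consistent with probability at most

$$q^{-\sum_j\ell(b^{(j)})}\le2^{-n\sum_j\gamma(b^{(j)})}\le2^{-n(H_{\mathcal N}+2\eta)}.$$

Each class therefore contributes at most $2^{-n\eta}$ to the error probability, and the number of classes is bounded independently of $n$. ∎

### B. Cutting Out the Codebooks

The next lemma makes no use of linearity.

**Lemma 2 (Partition Lemma).** *Let $\epsilon>0$, and suppose that $R_k+\gamma_k<H(U_k)$ for all $k$. The following holds for all large $n$. Let $s_k$ be any map on $\mathbb F_q^n$ with at most $q2^{n\gamma_k}$ values, and let $f(u_1^n,\dots,u_K^n)$ be any nonnegative function. Then there are sets $\mathcal C_k\subset\mathcal T_\epsilon^{(n)}(U_k)$ of size $\lceil2^{nR_k}\rceil$ such that $s_k$ is constant on $\mathcal C_k$ and the average of $f$ over $\mathcal C_1\times\dots\times\mathcal C_K$ is at most $2\,\mathsf Ef(U_1^n,\dots,U_K^n)$.*

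*Proof.* Decrease $\epsilon$ so that $R_k+\gamma_k<(1-\epsilon)H(U_k)$ for all $k$. Group the sequences of $\mathcal T_\epsilon^{(n)}(U_k)$ by their type and their value of $s_k$. There are at most $(n+1)^q\,q2^{n\gamma_k}$ groups. Cut each group into disjoint *blocks* of exactly $\lceil2^{nR_k}\rceil$ sequences, leaving a remainder of fewer than $2^{nR_k}$ sequences. Then

$$
\mathsf P\{U_k^n\text{ is in no block}\}\le\mathsf P\{U_k^n\notin\mathcal T_\epsilon^{(n)}(U_k)\}+q(n+1)^q\,2^{n(\gamma_k+R_k-(1-\epsilon)H(U_k))}.
$$

The right side tends to zero and does not depend on $s_k$. So for large $n$, all $K$ inputs lie in blocks with probability at least $1/2$.

The inputs are independent, and sequences of one type are equally likely. Therefore, given that the inputs lie in blocks $\mathcal C_1,\dots,\mathcal C_K$, they are uniform on $\mathcal C_1\times\dots\times\mathcal C_K$. If $\mu$ is the smallest average of $f$ over such a product, it follows that $\mathsf Ef\ge\mu/2$. Choose blocks that attain $\mu$. ∎

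### C. Proof of Theorem 4

Given $\epsilon>0$, choose $\delta\in(0,\epsilon)$ so small that the vector with entries $\gamma_k=r_k-\delta$ is positive and still resolves each receiver's subspace.

By Lemma 1, the sum of the receivers' error probabilities tends to zero on average over $\Phi$. The rows of $\Phi$ are linearly dependent with probability at most $q^{\max_k\ell_k-n}$, which also tends to zero because $\gamma_k<\log q$. Hence we can fix a full-rank $\Phi$ for each large $n$ so that the sum of the error probabilities tends to zero.

Let $f(u_1^n,\dots,u_K^n)$ be this sum conditioned on the inputs, so that $\mathsf Ef\to0$. Apply Lemma 2 with $s_k(u^n)=\Phi_{\ell_k}u^n$, and use the sets $\mathcal C_k$ as codebooks. The syndromes are now constants of the code, so each receiver can run its decoder from its channel output alone. Its average error probability is at most $2\,\mathsf Ef\to0$.

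Finally, $\mathcal C_k$ lies in a coset of $\Lambda_k=\ker\Phi_{\ell_k}$. These kernels are nested, and $\Lambda_k$ has rate at most $\log q-\gamma_k=R_k+\log q-H(U_k)+\delta$. ∎

## V. Proof of Theorems 1 and 2

### A. Proof of Theorem 1

Put $r_k=H(U_k)-R_k$. We check the hypotheses of Theorem 4 in each region.

In $\mathcal R_{\mathsf{CF}}(a)$, both $r_1$ and $r_2$ exceed $H(W_a|Y)\ge0$. Thus $r$ resolves the span of $a$, whose only possible proper subspace is $\{0\}$.

For $\mathcal R_{\mathsf{LMAC}}$, by symmetry it suffices to treat (1). Since the $U_k$ are independent and affect $Y$ only through the $X_k$,

$$
\begin{aligned}
I(X_1,X_2;Y)&=H(U_1)+H(U_2)-H(U_1,U_2|Y),\\
I(X_2;Y|X_1)&=H(U_2)-H(U_2|Y,U_1).
\end{aligned}
$$

Also, $H(U_1,U_2|Y)=H(W_b|Y)+H(U_1,U_2|Y,W_b)$. Hence (1) is equivalent to

$$
\begin{aligned}
r_1&>\max\{H(W_b|Y),\ H(U_1,U_2|Y,W_b)\},\\
r_2&>H(U_2|Y,U_1),\\
r_1+r_2&>H(U_1,U_2|Y).
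\end{aligned}\tag{5}
$$

In particular, $r$ is positive. We claim that it resolves $\mathbb F_q^2$. Let $e_1,e_2$ be the standard basis.

- For $\mathcal N=\{0\}$, use the vectors $e_1,e_2$ and the third inequality.
- For $\mathcal N=\operatorname{span}(e_1)$, use $e_2$ and the second inequality.
- For any other line $\mathcal N=\operatorname{span}(c)$, use $e_1$. We need $r_1>H(U_1,U_2|Y,W_c)$. If $c$ is parallel to $b$, this is part of the first inequality. Otherwise $(W_b,W_c)$ determines $(U_1,U_2)$, so $H(U_1,U_2|Y,W_c)=H(W_b|Y,W_c)\le H(W_b|Y)<r_1$.

The receiver therefore recovers both codewords, and with them both messages and the desired combination. ∎

### B. Proof of Theorem 2

As in [5], we reduce modulo a large prime. If the pair lies in $\mathcal R_{\mathsf{LMAC}}$, fix a vector $b$ that witnesses this. Otherwise fix any $b\ne0$. Let $q$ be a prime greater than twice the absolute value of every entry of $a$ and $b$, and of every possible value of $U_1$, $U_2$, $W_a$, and $W_b$.

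Reduction modulo $q$ keeps $b$ nonzero and is one-to-one on the range of each of these four variables. It therefore preserves the inequalities that place the pair in its region, and Theorem 1 supplies codes over $\mathbb F_q$. Typical codewords contain only symbols of positive probability, so they lift uniquely to sequences over the original integer alphabets. The decoded residues then determine the integer-linear combination. ∎

## VI. Proof of Theorem 3

We replace the inputs by discrete ones whose entropies all have the same additive offset.

**Lemma 3 (Sampling Lemma).** *Assume the hypotheses of Theorem 3 and let $\eta>0$. Consider finitely many triples $(c,Z,t)$, where $c\in\mathbb Z^2\setminus\{0\}$, $Z$ is a measurable function of $(U_1,U_2,Y)$, and $t>h(W_c|Z)$ is real. There are an integer $i$, a shift $\theta\in[0,1)^2$, and independent, finitely supported $U_k'\in2^{-i}(\mathbb Z+\theta_k)$ such that*

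$$H(U_k')>i+h(U_k)-\eta,\qquad H(W_c'|Z')<i+t\tag{6}$$

*for both users and all triples. Here the primed variables are generated from $(U_1',U_2')$ by the original mappings and channel.*

*Proof.* **Step 1: Coarse quantization.** The difference $\lfloor W_c\rfloor-c_1\lfloor U_1\rfloor-c_2\lfloor U_2\rfloor$ takes finitely many values, so $H(\lfloor W_c\rfloor)<\infty$. We use the conditional form of Rényi's limit [19],

$$H(\lfloor2^jW_c\rfloor\,|\,Z)-j\ \downarrow\ h(W_c|Z)\qquad(j\to\infty).\tag{7}$$

To verify (7), consider the relative entropy of the law of $(W_c,Z)$ with respect to that of $(\lfloor W_c\rfloor+\Theta,Z)$, where $\Theta$ is independent and uniform on $[0,1)$. It equals $H(\lfloor W_c\rfloor|Z)-h(W_c|Z)$. When the first coordinate is quantized to dyadic intervals of length $2^{-j}$, it equals $H(\lfloor W_c\rfloor|Z)+j-H(\lfloor2^jW_c\rfloor|Z)$. Relative entropies on increasing $\sigma$-fields increase to the relative entropy on the $\sigma$-field that they generate [20], which gives (7).

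Fix $j$ so that $T=\lfloor2^jW_c\rfloor$ satisfies $H(T|Z)-j<t$ for every triple. Fix also a version $p(\cdot|\cdot)$ of each conditional pmf of $T$ given $Z$.

**Step 2: Sampling.** For $g\in L^1(\mathbb R^m)$, the shifted Riemann sum

$$S_ig(\theta)=2^{-im}\sum_{v\in\mathbb Z^m}g\big(2^{-i}(v+\theta)\big)$$

converges to $\int g$ in $L^1([0,1)^m)$ as $i\to\infty$. Indeed, this holds for continuous $g$ of compact support, such functions are dense, and $\|S_ig\|_1\le\|g\|_1$. For finitely many functions $g$, the convergence thus holds for almost every $\theta$ along a common subsequence.

Let $f_k$ be the density of $U_k$, and put $\sigma_k=S_if_k(\theta_k)$. When both $\sigma_k$ are positive and finite, consider independent inputs that take the values $u\in2^{-i}(\mathbb Z+\theta_k)$ with probabilities $2^{-i}f_k(u)/\sigma_k$. Denote expectations and entropies for these inputs by $\mathsf E_i$ and $H_i$. For a function $\psi(U_1,U_2,Y)$ that is integrable under the original law,

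$$\mathsf E_i\psi=\frac{S_i(f_1f_2\bar\psi)(\theta)}{\sigma_1\sigma_2},$$

where $\bar\psi(u_1,u_2)$ is the mean of $\psi(u_1,u_2,Y)$ under the channel with inputs $x_1(u_1),x_2(u_2)$. We can therefore fix $\theta$ and a subsequence of indices $i\ge j$ along which, for both users and all triples,

$$\sigma_k\to1,\qquad\mathsf E_i[-\log f_k(U_k)]\to h(U_k),\qquad\mathsf E_i[-\log p(T|Z)]\to H(T|Z).$$

It follows that

$$H_i(U_k)=i+\log\sigma_k+\mathsf E_i[-\log f_k(U_k)]=i+h(U_k)+o(1).$$

For the sampled inputs, $W_c$ lies in a fixed translate of $2^{-i}\mathbb Z$, so it has at most $2^{i-j}$ possible values given $T$. Since entropy is at most cross-entropy,

$$H_i(W_c|Z)\le i-j+\mathsf E_i[-\log p(T|Z)]=i-j+H(T|Z)+o(1).$$

Thus the sampled inputs satisfy (6) for some large $i$, which we now fix.

**Step 3: Truncation.** Condition the sampled inputs on the event $E=\{|U_1|\le\tau,\ |U_2|\le\tau\}$. They remain independent and become finitely supported. As $\tau\to\infty$, their entropies converge to $H_i(U_k)$. Each conditional entropy in (6) becomes at most $H_i(W_c|Z)/\mathsf P(E)$, because conditioning on the indicator of $E$ cannot increase entropy. So (6) still holds for large $\tau$. ∎

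We now prove Theorem 3. The quantity $I_{\mathsf{CF},k}(b)$ is unchanged when $b$ is divided by $\gcd(b)$, and the receiver can rescale its estimate. We may therefore assume that $\gcd(a)=1$, and that $\gcd(b)=1$ in (1). Put $\rho_k=h(U_k)-R_k$.

In $\mathcal R_{\mathsf{CF}}(a)$, we have $\rho_k>h(W_a|Y)$ for $k=1,2$. In $\mathcal R_{\mathsf{LMAC},1}$, choose $c\in\mathbb Z^2$ with $b_1c_2-b_2c_1=1$. Then $h(U_1,U_2|Y)=h(W_b|Y)+h(W_c|Y,W_b)$, and (1) gives

$$
\begin{aligned}
\rho_1&>\max\{h(W_b|Y),\ h(W_c|Y,W_b)\},\\
\rho_2&>h(U_2|Y,U_1),\\
\rho_1+\rho_2&>h(U_1|Y)+h(U_2|Y,U_1).
\end{aligned}
$$

In either case, choose a real number $t$ above each conditional differential entropy, and $\eta>0$, so that the inequalities remain true with these numbers on the right and $\rho_k-\eta$ in place of $\rho_k$. Apply Lemma 3. Since $H(U_k')-R_k>i+\rho_k-\eta$, the offsets $i$ cancel in every inequality. The primed variables therefore satisfy the discrete inequalities for $\mathcal R_{\mathsf{CF}}(a)$ in the first case, and (5) in the second. The region $\mathcal R_{\mathsf{LMAC},2}$ is symmetric.

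Apply Theorem 2 to the integer variables $2^iU_k'-\theta_k$, with symbol mappings $v\mapsto x_k(2^{-i}(v+\theta_k))$. Undoing the known shift and scaling gives the required codes. ∎

**Remark 3.** If a nonnegative input cost has mean strictly below a given limit, all codewords can be made to respect that limit. In the discrete cases this follows from typicality. In the continuous case, include the cost among the functions $\psi$ in Step 2, and note that Step 3 increases its mean by a factor of at most $1/\mathsf P(E)$.

## VII. Proofs of Corollaries 1 and 2

For Corollary 1, repeat the three cases of Section V-A inside the span of $a$ and $a'$. Replace $(e_1,e_2)$ by $(a,a')$, $(U_1,U_2)$ by $(W_a,W_{a'})$, and $(r_1,r_2)$ by $(r(a),r(a'))$. The hypotheses are then exactly (5), so $r$ resolves this span and Theorem 4 applies. ∎

For Corollary 2, number the users so that $r_1\le\dots\le r_K$. Given $\mathcal N$, bring the $d$ selected rows of $\mathsf B$ to row echelon form. The resulting rows $b^{(j)}$ are still linearly independent modulo $\mathcal N$. If $k_j$ is the pivot position of $b^{(j)}$, then $r(b^{(j)})=r_{k_j}$. The pivot columns are linearly independent, so the hypothesis with $T=\{k_1,\dots,k_d\}$ is (3). Again Theorem 4 applies. ∎

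## VIII. Concluding Remarks

The proof separates the two terms of the rate $H(U_k)-H(W_a|Y)$. The conditional entropy is the syndrome rate that the receiver needs, and linearity is used only at that stage. The input entropy measures how many sequences are available to be cut into codebooks. Because the cutting comes after the error analysis, the dependence between codewords and the random matrix never has to be controlled.
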